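\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Equilibrium Selection in Mean Field LQG Games with a Backward Major Player: Generic and Piecewise Affine Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a game with $N$ scalar minor players and a major player whose state solves a BSDE depending nonlinearly on the state-average. For each $N$ there is a unique price-taking equilibrium, and it is an $O(N^{-2})$-Nash equilibrium. Its decoupling field solves a system with viscosity $1/N$ which develops shocks and is not in conservation form. We prove that a limit is selected, on any horizon and without potential or monotonicity assumptions, in two settings. For arbitrary bounded Lipschitz couplings, the equilibria converge in law for a Baire-generic continuous major--minor coefficient and all but countably many initial states. For constant coefficients, a scalar major player and purely terminal piecewise affine nonlinearities, the decoupling field converges. Outside the classical scalar case, its limit is computed by a finite polygon construction. If this construction is nondegenerate, then for all but finitely many initial states the equilibria converge in law to a finite random tree.
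\end{abstract}

\section{Introduction}

Mean field game theory \cite{HMC,LL} replaces a large population by a consistency condition, the Nash certainty equivalence (NCE) system. Without monotonicity this system may have many solutions. The $\epsilon$-Nash property does not distinguish between them, since in a broad class of games even the random solutions are limits of approximate equilibria \cite{La}. The selection problem asks whether a well-posed approximation, with finitely many players or a small common noise, has a limit, and which one.

Huang, Wang and Wu \cite{HWW} introduced a version of the major--minor LQG game \cite{H10} in which the state of the major player solves a backward stochastic differential equation (BSDE); see \cite{CS} for later work and references. They left open the case where the state-average enters this BSDE. If it enters nonlinearly, the selection problem takes a particular form. There is one forward aggregate, but there are several backward ones, namely the average adjoint of the minor players and the state of the major player. The decoupling field then solves
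\begin{equation}\label{pde}
U_t+\big(c(t)\cdot U\big)U_x+\nu a(t)U_{xx}+h(t,x)=0,\qquad U(T,\cdot)=G,
\end{equation}
where $x\in\R$, $U\in\R^n$, $n\ge2$ and $\nu=1/N$.

The selection theorems known to us rest on a scalar equation. Delarue and Foguen Tchuendom \cite{DF} treat a linear-quadratic example with one piecewise affine terminal coupling, through the Burgers equation. Scalar conservation laws also govern the models of \cite{CDFP,BZ,GM}, and potential games reduce to a Hamilton--Jacobi equation \cite{CD}. The passage to non-conservative systems is singled out in \cite{DF} as much harder. Even for order-preserving systems, different regularizations can select different solutions \cite{LS}. The vanishing viscosity theorem of Bianchini and Bressan \cite{BB} requires small variation and strict hyperbolicity, whereas \eqref{pde} has large data and one eigenvalue of multiplicity $n$. If $c$ is constant, $c\cdot U$ solves a closed Burgers equation (compare \cite{Jo}). In the game, however, $c$ rotates even when all coefficients are constant.

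This paper proves two selection theorems for \eqref{pde} and for the price-taking equilibria of the game. Both hold on any horizon.
\begin{itemize}
\item Theorem \ref{t2} allows arbitrary bounded Lipschitz running and terminal couplings and a major state of any dimension. For a dense $G_\delta$ set of continuous major--minor coefficients, the whole sequence of equilibria converges in law, for all but countably many initial states.
\item Theorem \ref{t3} concerns constant coefficients, a scalar major state and terminal nonlinearities. For \emph{all} piecewise affine data it identifies the limit field. Shocks form, merge and may open again. When each opening involves a single shock, the equilibria converge in law to a finite tree, for all but finitely many initial states.
\end{itemize}

The main tool is that limit trajectories optimize an action, although the game is not assumed to have a potential. The action contains the unknown field, but it still forces trajectories away from shocks. The martingale property then determines the components of $U$ which the action does not see. Several ingredients are borrowed: the control representation of the Burgers equation \cite{FS}, backward characteristics and front tracking \cite{Da}, the martingale description of trajectories leaving a Burgers shock \cite{ED}, and the category argument for generic uniqueness \cite{Or}. The straight segments which fill our shocks are Vol'pert's paths \cite{DLM}.

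Section 2 states the game. Section 3 solves it for finite $N$ and constructs the polygonal solution. Section 4 contains the selection theorems, and Section 5 lists what remains open.

\section{Problem formulation}

Fix $T>0$. Let $W_1,\dots,W_N$ be independent scalar Brownian motions with augmented filtration $\{\mathcal F_t\}$. All controls belong to $L^2_{\mathcal F}(0,T;\R)$, the space of square integrable progressively measurable processes. We write $dM$ for a martingale differential which may change from line to line.

The major player $\mathcal A_0$ has the $\R^d$-valued state
\begin{equation}\label{e1}
\left\{\begin{aligned}
dx_0(t)&=\big[A_0x_0(t)+B_0u_0(t)+f_0(x^{(N)}(t))\big]dt+\sum_{j=1}^Nz_j(t)dW_j(t),\\
x_0(T)&=g_0(x^{(N)}(T)),
\end{aligned}\right.
\end{equation}
where $x^{(N)}=\frac1N\sum_{i=1}^Nx_i$. The minor player $\mathcal A_i$, $1\le i\le N$, has the scalar state
\begin{equation}\label{e2}
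dx_i(t)=\big[Ax_i(t)+Bu_i(t)+Dx^{(N)}(t)\big]dt+\sigma dW_i(t),\qquad x_i(0)=x.
\end{equation}
The cost functionals are
\begin{align*}
J_0&=H_0\cdot x_0(0)+\frac12\E\int_0^TR_0u_0^2\,dt,\\
J_i&=\frac12\E\Big\{\int_0^T\Big[Q\big(x_i-f(x^{(N)})\big)^2+R\big(u_i-\alpha(t)\cdot x_0\big)^2\Big]dt
+H\big(x_i(T)-g(x^{(N)}(T))\big)^2\Big\}.
\end{align*}
We assume throughout:
\begin{description}
\item[(H1)] $A_0\in\R^{d\times d}$, $B_0,H_0\in\R^d$, and the remaining constants are real, with $B\sigma\ne0$, $Q,H\ge0$ and $R,R_0>0$. The coefficient $\alpha:[0,T]\to\R^d$ is continuous. The functions $f,g:\R\to\R$ and $f_0,g_0:\R\to\R^d$ are bounded and Lipschitz.
\end{description}

\begin{remark}\emph{Taking $u_i-\alpha\cdot x_0$ as the control moves $x_0$ into the drift of $\mathcal A_i$, as in \cite{HWW}. Our form keeps the state equations well-posed for all controls. Unlike in \cite{HWW}, there is no exogenous common noise, the targets of the minor players are bounded, and $J_0$ is linear in the recursive value $x_0(0)$. The optimization of $\mathcal A_0$ is therefore elementary. The difficulty comes from its backward state.}\end{remark}

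\begin{definition}\label{d1}
A set of controls is a \emph{price-taking equilibrium} if $u_0$ minimizes $J_0$, and each $u_i$, $i\ge1$, minimizes the cost $\bar J_i$ obtained by treating the processes $x^{(N)}$ and $x_0$ in \eqref{e2} and $J_i$ as given.
\end{definition}

\textbf{Problem (I).} Decide whether the price-taking equilibria converge as $N\to\infty$, and find the limit.

\section{The Finite Population Equilibrium and NCE Equation System}

Put $b=B^2/R$, and let $P\ge0$ be the solution on $[0,T]$ of
$$\dot P+(2A+D)P-bP^2+Q=0,\qquad P(T)=H.$$
Define
\begin{gather*}
\psi(t)=e^{\int_t^T(A-bP)ds},\qquad \phi(t)=e^{D(T-t)}\psi(t),\qquad
\beta(t)=B\psi(t)^{-1}e^{-A_0^\top(T-t)}\alpha(t),\\
\lambda(t)=\int_t^TP\beta\,ds,\qquad \theta=\beta/b-\lambda .
\end{gather*}

\begin{theorem}\label{t1}
Under \emph{(H1)} there is a unique price-taking equilibrium. For large $N$, no player can lower its true cost by more than $C/N^2$ through a unilateral deviation. If $Q=H=0$, it is an exact Nash equilibrium.
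\end{theorem}
{\it Proof.} The control $u_0$ does not affect $x^{(N)}$. Solving \eqref{e1} shows that $J_0$ is minimized exactly by $\bar u_0(t)=R_0^{-1}H_0\cdot e^{-A_0t}B_0$. The problem of $\mathcal A_i$ is strictly convex, and its solution is characterized by $u_i=\alpha\cdot x_0-BR^{-1}p_i$, where
$$dp_i=-\big[Ap_i+Q(x_i-f(x^{(N)}))\big]dt+dM,\qquad p_i(T)=H\big(x_i(T)-g(x^{(N)}(T))\big).$$
Set $\eta=Px^{(N)}-\frac1N\sum_ip_i$ and $\bar W=N^{-1/2}\sum_iW_i$. Averaging gives
\begin{align*}
dx^{(N)}&=\big[(A+D-bP)x^{(N)}+b\eta+B\alpha\cdot x_0\big]dt+\sigma N^{-1/2}d\bar W,\\
d\eta&=\big[(bP-A)\eta+PB\alpha\cdot x_0-Qf(x^{(N)})\big]dt+dM,\qquad \eta(T)=Hg(x^{(N)}(T)).
\end{align*}
Let $X=\phi x^{(N)}$, $Y^0=e^{A_0(T-t)}x_0$, $Y^1=\eta/\psi+\lambda\cdot Y^0$ and $Y=(Y^1,Y^0)$. Then
$$dX=b\phi\psi\,(Y^1+\theta\cdot Y^0)dt+\phi\sigma N^{-1/2}d\bar W,\qquad dY=-(h^1,h^0)(t,X)dt+dM,$$
with
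$$h^0=-e^{A_0(T-t)}\big[B_0\bar u_0+f_0(X/\phi)\big],\qquad h^1=Q\psi^{-1}f(X/\phi)+\lambda\cdot h^0.$$
We make the smooth time change $t\mapsto\int_0^tb\phi\psi$, and keep the letters $t,T,\bar W$, as well as $x$ for the initial value of $X$. The system becomes
\begin{equation}\label{fb}
\left\{\begin{aligned}
X_s&=x+\int_0^sc(r)\cdot Y_r\,dr+\int_0^s\sqrt{2\nu a(r)}\,d\bar W_r,\\
Y_s&=\E\Big[G(X_T)+\int_s^Th(r,X_r)dr\,\Big|\,\mathcal F_s\Big].
\end{aligned}\right.
\end{equation}
Here $\nu=1/N$, $c=(1,\theta)$, $G=(Hg,g_0)$, $h=(h^1,h^0)/(b\phi\psi)$ and $a=\sigma^2\phi/(2b\psi)>0$.

By \cite{De}, a nondegenerate system of this form, with $G,h$ bounded and Lipschitz in $x$, has a solution $Y_s=U(s,X_s)$ with $U$ bounded and Lipschitz in $x$. It is unique in any filtration for which $\bar W$ is a Brownian motion, by contraction on short intervals with terminal function $U$. By the Feynman--Kac formula, $U$ solves \eqref{pde} in the sense of distributions.

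Conversely, take the solution of \eqref{fb} and let each minor player respond optimally to the resulting pair of processes $(x^{(N)},x_0)$. The average of the pairs $(x_i,p_i)$ solves the same optimality system as $(x^{(N)},Px^{(N)}-\eta)$. By strict convexity the two coincide, so the responses form an equilibrium.

Finally, let $\mathcal A_i$ add to $u_i$ a control $w$ of $L^2$-norm $\delta$. This changes $x^{(N)}$, and hence $x_0$, by $O(\delta/N)$ in $L^2$. Thus $J_i^{1/2}\ge\bar J_i^{1/2}-C\delta/N$ at the new control. Since $\bar J_i(u_i)+R\delta^2/2\le\bar J_i(u_i+w)\le C(1+\delta)^2$, we get
$$J_i(u_i+w)\ge J_i(u_i)+\frac R2\delta^2-\frac{C\delta(1+\delta)}N\ge J_i(u_i)-\frac{C'}{N^2}$$
for large $N$. If $Q=H=0$, then $J_i=0$ at the equilibrium. \hfill$\Box$

\medskip
We call \eqref{fb} with $\nu=0$ the \emph{NCE system}, and we allow its solutions to be random.

\begin{remark}\label{r1}\emph{(a) System \eqref{fb} also describes the continuum game with a common noise of intensity $\sigma\sqrt\nu$. Our limits hold as $\nu\to0$ through real values, so they cover vanishing common noise as well.}

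\emph{(b) In the original time, $\dot\lambda=-bP(\theta+\lambda)$ and $\lambda(T)=0$. Hence $\alpha\mapsto\theta$ is a linear homeomorphism of $C([0,T];\R^d)$. Moreover $h(t,\cdot)$ depends only on $\theta|_{[t,T]}$, and $L^1$-convergence of $\theta$ implies uniform convergence of $h$.}\end{remark}

We next construct the candidate limit for constant coefficients.
\begin{description}
\item[(H2)] $d=1$, the functions $\alpha,f,f_0$ are constant, and $\alpha(A+A_0)\neq0$.
\end{description}
In the original time, $\dot\theta=(A+A_0)\beta/b$. So (H2) gives
\begin{equation}\label{twist}
\det\big(c(t),\dot c(t)\big)\ne0\quad\text{on }[0,T].
\end{equation}
If instead $\alpha(A+A_0)=0$, then $c$ is constant. This is the classical scalar case, and Lemma \ref{l4} with $\tau=T$ covers it. Under (H2), $h$ does not depend on $x$. Adding deterministic functions to $X$ and $Y$, we may and do take $h=0$.

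Let $\gamma(t)=\int_t^Tc$. A \emph{polygon} is a bounded continuous map $V:\R\to\R^2$ which is affine on each of finitely many intervals covering $\R$, its \emph{edges}. At time $t$ we give the \emph{label} $m$ the position
$$q(m)=m-\gamma(t)\cdot V(m),$$
and $V$ represents the field $q(m)\mapsto V(m)$. On an edge of slope $S$ we have $q'=j_S(t)$, where
$$j_S=1-\gamma\cdot S,\qquad \dot j_S=c\cdot S,\qquad \ddot j_S=\dot c\cdot S.$$
By \eqref{twist} these three numbers never vanish together. The polygon is \emph{admissible} at $t$ if, for each edge, the first nonzero one is positive.

For an admissible polygon, the level sets $[m^-,m^+]$ of $q$ are called \emph{blocks}. A block is \emph{strong} if $c(t)\cdot(V(m^+)-V(m^-))>0$, and \emph{weak} otherwise. Single points are weak blocks. All edges in a weak block satisfy $j_S=\dot j_S=0$, and these two equations determine $S$. Hence
\begin{equation}\label{seg}
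\text{the graph of $V$ over a weak block is a segment or a point.}
\end{equation}

Given an admissible polygon at time $t_0$, we move it \emph{backward} in time as follows.
\begin{enumerate}
\item Each strong block becomes one edge, called a \emph{shock}. Each weak block of positive length becomes one edge. All edges other than shocks are called \emph{free}. They satisfy $j_S(t)>0$ for $t<t_0$ near $t_0$.
\item A free edge keeps its affine function. A vertex between two free edges does not move.
\item The two neighbours of a shock have slopes $S^\pm$ with $j^\pm:=j_{S^\pm}>0$ at $t_0$. Their affine functions represent fields $U^\pm(t,x)$, affine in $x$, which solve \eqref{pde} apart from its terminal condition. The position $\chi$ of the shock solves the linear equation
\begin{equation}\label{rh}
\dot\chi=\tfrac12\,c(t)\cdot\big(U^-+U^+\big)(t,\chi).
\end{equation}
Its endpoints are $m^\pm=\chi+\gamma\cdot U^\pm(t,\chi)$, and $V$ is affine between them.
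\item We stop when a free edge reaches $j_S=0$ or length zero, or when the strength $w=c\cdot(U^+-U^-)(t,\chi)$ of a shock reaches zero. At such an \emph{event} we take the limit polygon, delete the edges of length zero, and start again.
\end{enumerate}

\begin{lemma}\label{l1}
Assume \eqref{twist} and let $G$ be a polygon. Started from $G$ at time $T$, the construction is well defined and reaches time $0$ after finitely many events.
\end{lemma}
{\it Proof.} Since $\gamma(T)=0$, the polygon $G$ is admissible. Differentiating $\chi=m^\pm-\gamma\cdot V(m^\pm)$ gives
\begin{equation}\label{ends}
\dot m^\pm=\mp\frac{w}{2j^\pm},\qquad
\frac d{dt}\Big(w\sqrt{j^-j^+}\Big)=\sqrt{j^-j^+}\;\dot c\cdot(U^+-U^-).
\end{equation}
So the label interval of a shock grows strictly as $t$ decreases. The polygon changes only by replacing arcs with chords, which preserves its bound and its Lipschitz constant. The vertices are monotone and bounded. Hence the limit polygon at an event time $t_1$ exists.

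This polygon is admissible. For a free edge this follows from $j_S>0$ just after $t_1$. A shock has $j_S=0$ and $\dot j_S\ge0$ in the limit. If $\dot j_S=0$, then $w\sqrt{j^-j^+}$ tends to zero at $t_1$ and is positive afterwards. By \eqref{ends}, $\ddot j_S\ge0$.

The number of edges never increases. If there were infinitely many events, it would eventually be constant. Some edge would then be declared free, with $j_S=\dot j_S=0$, infinitely often. By \eqref{twist} there is $\tau_0>0$ such that $\dot c\cdot S$ keeps its sign within distance $\tau_0$ of any time at which $c\cdot S=0$, $S\neq0$. So each time the edge would stay free for a duration of at least $\tau_0$, which is impossible. \hfill$\Box$

\medskip
We write $\hat V(t,\cdot)$, $\hat q(t,\cdot)$ and $\hat U(t,\cdot)$ for the polygon, the position map and the field. At an event time we take the limit from later times. We call $\hat U$ the \emph{polygonal solution}. It belongs to $C([0,T];L^1_{\rm loc})$ and does not depend on $\sigma$.

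An \emph{opening} is a weak block of positive length at a time in $(0,T)$. It is \emph{simple} if it is the limit, from later times, of the label interval of one shock. This can be read off from the finite construction.

\section{Equilibrium Selection Analysis}

We state the two main results first. Their proofs follow a series of lemmas.

\begin{theorem}\label{t2}
Assume \emph{(H1)} and fix all data except $\alpha$ and $x$. There is a dense $G_\delta$ set $\mathcal O\subset C([0,T];\R^d)$ with the following property. If $\alpha\in\mathcal O$, then for all $x$ outside a countable set the equilibrium pair $(x^{(N)},x_0)$ converges in law in $C([0,T])\times L^1(0,T;\R^d)$, and $J_0$ converges. The limit of $(X,Y)$ solves the NCE system in its own filtration.
\end{theorem}

\begin{theorem}\label{t3}
Assume \emph{(H1)} and \emph{(H2)}.
\begin{enumerate}
\item[(i)] Let $g,g_0$ be piecewise affine with finitely many pieces. Then $U\to\hat U$ in $C([0,T];L^1_{\rm loc})$ as $\nu\to0$. If $x$ is not one of the finitely many jump points of $\hat U(0,\cdot)$, then $Y_0\to\hat U(0,x)$, and $J_0$, $\E x_0(t)$ and $\E x^{(N)}(t)$ converge.
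\item[(ii)] Suppose also that all openings are simple. For the same $x$, $(X,Y)$ converges in law in $C\times L^1$ to $(\hat q(t,\mu_t),\hat V(t,\mu_t))_{t\le T}$. Here $\mu$ is the martingale with $\hat q(0,\mu_0)=x$ which is constant, except that when it lies in an opening $[m^-,m^+]$ it jumps to $m^-$ or $m^+$.
\item[(iii)] Let $\mathcal G_K$ be the space of pairs $(g,g_0)$ with bound and Lipschitz constant at most $K$, under locally uniform convergence. On a dense $G_\delta$ subset of $\mathcal G_K$, the quantities $J_0$, $\E x_0(t)$ and $\E x^{(N)}(t)$ converge for all but countably many $x$.
\end{enumerate}
\end{theorem}

\begin{remark}\emph{The limit in (ii) can be random for an interval of initial states. Let $H>0$ and $t_*\in(0,T)$. Choose $S\perp c(t_*)$ with $\dot c(t_*)\cdot S>0$. Then $\Gamma=\gamma\cdot S$ has a strict positive maximum at $t_*$, and we scale $S$ so that $\Gamma(0)<1<\Gamma(t_*)$. For $G(m)=S\max(-1,\min(m,1))$, the deterministic NCE equation $x=m-\gamma(0)\cdot G(m)$ has exactly one solution. However, the middle edge becomes a shock at position $0$, and this shock opens at $t_*$. If $\zeta=x/(\Gamma(t_*)-\Gamma(0))\in(-1,1)$, the limit of $Y$ equals $\zeta S$ before $t_*$ and then jumps to $\pm S$ with probabilities $(1\pm\zeta)/2$. This example reduces to a scalar equation because $G$ takes values in a line. General data do not.}\end{remark}

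\subsection{Compactness and calibrated paths}

We need to perturb the data together with $\nu$. Let $c$ be piecewise continuous. An \emph{approximation} of $(c,h,G)$ is a sequence $(\nu_k,c_k,h_k,G_k)$ such that:
\begin{itemize}
\item $\nu_k\to0$, the $c_k$ are continuous, and $c_k\to c$ in $L^1$;
\item $h_k\to h$ and $G_k\to G$ locally uniformly;
\item one constant $K$ bounds $c_k,h_k,G_k$ and the Lipschitz constants of $h_k,G_k$ in $x$.
\end{itemize}
Let $U^k$ be the decoupling fields, and $(X^k,Y^k)$ the solutions started from a point $(t,x_k)$. The drift of $X^k$ is bounded by $\Lambda=K^2(1+T)$. So $X^k$ is the sum of a $\Lambda$-Lipschitz path and a term whose supremum tends to $0$ in every $L^p$. In particular its laws are tight when $x_k\to x$.

\begin{lemma}\label{l2}
Let $(X,Y)$ and $(X',Y')$ be the solutions of the $k$-th problem started at time $t$ from $x<x'$. Put $\rho(x)=\E[X_T+\int_t^TX_sds]$. Then
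\begin{equation}\label{mono}
X\le X',\qquad \sup_s\E|Y'_s-Y_s|\le K\big(\rho(x')-\rho(x)\big).
\end{equation}
A subsequence of $U^k$ converges in $C([0,T];L^1_{\rm loc})$, and the limit $U(t,\cdot)$ has locally bounded variation for every $t$.
\end{lemma}
{\it Proof.} Both $X$ and $X'$ solve the same scalar SDE with Lipschitz drift, so they are ordered. The second line of \eqref{fb} then gives \eqref{mono}. Since $\rho(x+1)-\rho(x)\le(1+T)(1+2\Lambda T)$, the variation of $U^k(t,\cdot)$ on unit intervals is uniformly bounded. By \eqref{pde}, $U^k_t$ is bounded in $L^\infty(0,T;W^{-1,1}_{\rm loc})$. The Aubin--Lions--Simon lemma completes the proof. \hfill$\Box$

\begin{lemma}\label{l3}
Let $U^k\to U$ as above, and let $c$ be Lipschitz on $[t_1,t_2]$. Put $v=c\cdot U$ and $\Psi(t,x)=\int_0^x(c\cdot h-\dot c\cdot U)(t,z)dz$. Then $v_t+(v^2/2)_x+\Psi_x=0$. There is a continuous $\Theta$ with $\Theta_x=v$ such that every Lipschitz path $\omega$ on $[t,r]\subset[t_1,t_2]$ satisfies
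$$\mathcal E(\omega):=\Theta(t,\omega_t)-\Theta(r,\omega_r)+\int_t^r\Big[\frac12\dot\omega_s^2-\Psi(s,\omega_s)\Big]ds\ge0.$$
Call $\omega$ \emph{calibrated} if $\mathcal E(\omega)=0$. Then:
\begin{enumerate}
\item[(a)] If $x_k\to x$, every limit law of $X^k$ on $[t,r]$ is carried by calibrated paths. In particular, a calibrated path starts from every point.
\item[(b)] Restrictions and concatenations of calibrated paths are calibrated.
\item[(c)] For a calibrated path, $\dot\omega$ is Lipschitz with constant $C_1=\|\Psi_x\|_\infty$, and
$$v(s,\omega_s+)\le\dot\omega_s\le v(s,\omega_s-),\qquad t<s\le r.$$
\end{enumerate}
\end{lemma}
{\it Proof.} Put $v^k=c\cdot U^k$ and
$$\Psi^k(t,x)=\int_0^x\Big[c\cdot h_k-\dot c\cdot U^k+\big((c_k-c)\cdot U^k\big)v^k_x\Big]dz.$$
By the variation bound, $|\Psi^k|\le C(1+|x|)$ and $\int\sup_{|x|\le L}|\Psi^k-\Psi|\,dt\to0$ for every $L$. Equation \eqref{pde} gives
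$$v^k_t+\big(\tfrac12(v^k)^2+\nu_kav^k_x+\Psi^k\big)_x=0.$$
This yields the equation for $v$. It also gives a function $\Theta^k$ with
$$\Theta^k_x=v^k,\qquad \Theta^k_t+\tfrac12(v^k)^2+\nu_ka\Theta^k_{xx}+\Psi^k=0.$$
Fix a test function $\zeta$ of integral one, and normalize by $\int\zeta\,\Theta^k(t_2,\cdot)=0$. The equation shows that $\int\zeta\,\Theta^k(t,\cdot)$ converges uniformly in $t$. Hence $\Theta^k$ converges locally uniformly to some $\Theta$.

Let $dZ=u\,ds+\sqrt{2\nu_ka}\,d\bar W$, with $u$ bounded and adapted. The derivatives $\Theta^k_t$ and $\Theta^k_{xx}$ are locally bounded, so the It\^o--Krylov formula applies:
$$\E\Big[\Theta^k(t,Z_t)-\Theta^k(r,Z_r)+\int_t^r\Big(\frac12u^2-\Psi^k(s,Z_s)\Big)ds\Big]=\frac12\E\int_t^r\big(u-v^k(s,Z_s)\big)^2ds.$$
Taking $u=\dot\omega$ and letting $k\to\infty$ gives $\mathcal E(\omega)\ge0$. For $Z=X^k$ the right side tends to zero. Since $\mathcal E$ is nonnegative and lower semicontinuous on $\Lambda$-Lipschitz paths, (a) follows. Part (b) holds because $\mathcal E$ is additive and nonnegative.

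For (c), compare $\omega$ with $\omega\pm\delta\varphi$ and let $\delta\downarrow0$. If $\varphi$ vanishes at both ends, we get $|\int\dot\omega\dot\varphi|\le C_1\int|\varphi|$, which is the Lipschitz bound. Next restrict $\omega$ to $[s-\varepsilon,s]$ and let $\varphi$ increase linearly from $0$ to $1$. This gives the two inequalities up to $O(\varepsilon)$. \hfill$\Box$

\medskip
By (a) and (c), after its starting time a limit path almost surely avoids any given point at which $v$ jumps upward.

\subsection{Generic coefficients}

We say that the data are \emph{resolved at time $\tau$} if the following holds. For every $x$ there are a compact segment $\Sigma(x)\subset\R^n$ and an affine map $y\mapsto\mathbf P_{x,y}$ from $\Sigma(x)$ to laws on $L^1(\tau,T;\R^{1+n})$, such that:
\begin{itemize}
\item $\Sigma(x)$ is a single point for all but countably many $x$;
\item for every approximation, if $x_k\to x$ and $U^k(\tau,x_k)\to y$, then $y\in\Sigma(x)$ and the law of $(X^k,Y^k)$ started at $(\tau,x_k)$ converges to $\mathbf P_{x,y}$.
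\end{itemize}
This property involves only the data on $[\tau,T]$. It holds trivially for $\tau=T$.

\begin{lemma}\label{l4}
Suppose that the data are resolved at $\tau$, that $c$ equals a constant $e$ on $[0,\tau)$, and that $y\mapsto e\cdot y$ is injective on every $\Sigma(x)$. Then the data are resolved at all but countably many $t<\tau$. Moreover, for all $x$ outside a countable set, the law of $(X^k,Y^k)$ started at $(0,x)$ has a limit which does not depend on the approximation.
\end{lemma}
{\it Proof.} Apply Lemma \ref{l3} on $[0,\tau]$ along any subsequence for which $U^k$ converges. Now $\Psi_x=e\cdot h$, and $\Sigma$ determines $\Theta(\tau,\cdot)$ up to a constant. The calibrated paths on $[t,\tau]$ starting at $x$ are exactly the maximizers of
$$\Theta(\tau,\omega_\tau)+\int_t^\tau\big[\Psi(s,\omega_s)-\tfrac12\dot\omega_s^2\big]ds.$$
So they do not depend on the approximation.

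\emph{Step 1: counting maximizers.} Maximizers solve $\ddot\omega=-e\cdot h(s,\omega)$. Suppose two of them meet at a time before $\tau$ which is later than the starting time of one of them. By Lemma \ref{l3}(b),(c) their velocities agree there, so they coincide wherever both are defined.

Fix $t<r<\tau$. If two maximizers start from $(t,x)$, their values at time $r$ bound an open interval. These intervals are disjoint for different $x$. Hence, for each $t$, the maximizer is unique for all but countably many $x$.

Suppose that three maximizers $\omega^1<\omega^2<\omega^3$ start from $(t,x)$. Choose rationals $r\in(t,\tau)$ and $z,z'$ with $\omega^1_r<z<\omega^2_r<z'<\omega^3_r$. Another such point $(t',x')$ with $t\le t'<r$ does not lie on $\omega^2$, so all its maximizers stay on one side of $\omega^2$. It therefore cannot have the same three rationals. Thus, for all but countably many $t$, every $x$ has at most two maximizers.

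\emph{Step 2: the backward component along a maximizer.} Let $\omega$ be a maximizer on $[t,\tau]$ and let $t<r<\tau$. It is the only maximizer from $(r,\omega_r)$. Start the process at $(r,x_k)$ with $x_k\to\omega_r$. Then $X^k\to\omega$ on $[r,\tau]$ in probability, so the distance from $Y^k_\tau$ to $\Sigma(\omega_\tau)$ tends to zero in probability. By convexity, every limit point $\bar y$ of $\E Y^k_\tau$ lies in $\Sigma(\omega_\tau)$. Along the corresponding subsequence,
$$\E Y^k_s\to y^\omega(s):=\bar y+\int_s^\tau h(s',\omega_{s'})ds'.$$
Taking expectations in the forward equation gives $\dot\omega=e\cdot y^\omega$. In particular $e\cdot\bar y=\dot\omega_\tau$. By injectivity, $\omega$ alone determines $\bar y$.

Hence $U^k(r,x_k)\to y^\omega(r)$. As $r$ is arbitrary, $Y^k_s\to y^\omega(s)$ in probability for each $s\in[r,\tau)$. The law of $Y^k_\tau$ need not concentrate. But $\mathbf P_{\omega_\tau,y}$ is affine in $y$, so by the Markov property the law after $\tau$ converges to $\mathbf P_{\omega_\tau,\bar y}$. Let $\mathbf P^\omega$ be the law of the path which follows $(\omega,y^\omega)$ on $[t,\tau]$ and continues with law $\mathbf P_{\omega_\tau,\bar y}$.

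\emph{Step 3: conclusion.} Suppose $(t,x)$ has the maximizers $\omega^1,\omega^2$, possibly equal, and no others. Let $x_k\to x$. Along a subsequence, $X^k|_{[t,\tau]}$ converges in law to $p\,\delta_{\omega^1}+(1-p)\delta_{\omega^2}$ for some $p\in[0,1]$. Condition at time $r$, apply Step 2, and let $r\downarrow t$. We obtain
$$U^k(t,x_k)\to p\,y^{\omega^1}(t)+(1-p)\,y^{\omega^2}(t),$$
and the law of $(X^k,Y^k)$ converges to $p\,\mathbf P^{\omega^1}+(1-p)\mathbf P^{\omega^2}$. If $\omega^1\ne\omega^2$, the numbers $e\cdot y^{\omega^i}(t)=\dot\omega^i_t$ differ, so $p$ is an affine function of the limit of $U^k(t,x_k)$. Together with Step 1, this proves both assertions. \hfill$\Box$

\medskip
\emph{Proof of Theorem} \ref{t2}. By Remark \ref{r1} we may use $\theta$ as the parameter. Let $\mathbf P^{\theta,\nu}_x$ be the law of $(X,Y)$ on $L^1$, and let $d_{BL}$ be the bounded Lipschitz distance. Write $\Phi(\theta,\nu)$ for the map $x\mapsto\mathbf P^{\theta,\nu}_x$, and equip such maps with the distance $\int d_{BL}\,e^{-|x|}dx$.

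For $\varepsilon>0$, let $\mathcal O_\varepsilon$ be the set of continuous $\theta$ having a neighbourhood $\mathcal V$ and a number $\nu_0>0$ such that $\{\Phi(\theta',\nu):\theta'\in\mathcal V,\ \nu<\nu_0\}$ has diameter at most $\varepsilon$. This set is open. We show that it is dense.

Fix $\theta$ and $\delta\in(0,1)$. Choose $\ell>0$ so that $\theta$ oscillates by less than $\delta/2$ on intervals of length $\ell$. We build a step function $\tilde\theta$ with $\|\tilde\theta-\theta\|_\infty<\delta$, backward from $T$. Suppose the data are resolved at $\tau$. The vectors $\vartheta$ for which $e=(1,\vartheta)$ violates the injectivity condition lie in countably many hyperplanes. Choose $\vartheta$ outside them and within $\delta/2$ of $\theta(\tau)$. If $\tau\le\ell$, use this value down to time $0$. Otherwise use it down to a time in $(\tau-\ell,\tau-\ell/2)$ at which the data are resolved. Such a time exists by Lemma \ref{l4} and Remark \ref{r1}(b). The process ends after finitely many steps.

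By Lemma \ref{l4} and dominated convergence, $\Phi(\theta_k,\nu_k)$ has one and the same limit whenever $\nu_k\to0$ and the $\theta_k$ are continuous, uniformly bounded and convergent to $\tilde\theta$ in $L^1$. So for some $\delta'>0$ the open set
$$\{\theta'\in C:\ \|\theta'-\theta\|_\infty<\delta,\ \|\theta'-\tilde\theta\|_{L^1}<\delta'\}$$
is contained in $\mathcal O_\varepsilon$. It is nonempty, which proves density.

By Baire's theorem, $\mathcal O=\bigcap_l\mathcal O_{1/l}$ is a dense $G_\delta$. For $\theta\in\mathcal O$, the family $\Phi(\theta,\nu)$ is Cauchy as $\nu\to0$. The function $\rho=\rho^\nu$ of Lemma \ref{l2}, with $t=0$, is $(1+T)x$ plus a bounded linear functional of $\E Y$. So $\rho^\nu$ converges in $L^1_{\rm loc}$ to a nondecreasing function, and hence at each of its continuity points. By \eqref{mono},
$$d_{BL}\big(\mathbf P^{\theta,\nu}_x,\mathbf P^{\theta,\nu}_{x'}\big)\le C|\rho^\nu(x')-\rho^\nu(x)|.$$
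Let $x$ be a continuity point. Averaging over $x'$ near $x$ shows that $\mathbf P^{\theta,\nu}_x$ is Cauchy, hence convergent. Tightness of $X$ in $C([0,T])$ gives convergence in $C\times L^1$. Then $Y_0=\E[G(X_T)+\int_0^Th]$ converges, and so does $J_0$.

The forward equation passes to the limit. So does the identity
$$\E\Big[F\int_s^{s'}\Big(Y_t-G(X_T)-\int_t^Th(r,X_r)dr\Big)dt\Big]=0,$$
for $s<s'$ and any bounded continuous functional $F$ of the path on $[0,s]$. This gives the backward equation for almost every $t$. \hfill$\Box$

\subsection{Constant coefficients}

In this subsection $h_k=h=0$, $c_k=c$ satisfies \eqref{twist}, and $G_k\to G$. We pass to a subsequence with $U^k\to U$. Put
$$m^k(t,x)=x+\gamma(t)\cdot U^k(t,x),$$
which is the mean of $X^k_T$ started at $(t,x)$. As in \eqref{mono},
\begin{equation}\label{lab}
|U^k(t,x')-U^k(t,x)|\le K\big(m^k(t,x')-m^k(t,x)\big),\qquad x<x'.
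\end{equation}
So $m^k(t,\cdot)$ is an increasing bijection of $\R$, and $U^k(t,x)=V^k(t,m^k(t,x))$ with $V^k(t,\cdot)$ $K$-Lipschitz. With $\mu^k_s=m^k(s,X^k_s)$, the pair $(\mu^k,Y^k)$ is a martingale. We say that a sequence \emph{concentrates} on a set if its distance to the set tends to zero in probability. Two facts will be used repeatedly.
\begin{description}
\item[(A)] If $U(t,\cdot)$ is continuous at $x$ and $x_k\to x$, then $U^k(t,x_k)\to U(t,x)$. Indeed, the monotone functions $m^k(t,\cdot)$ have small oscillation near $x$ for large $k$, and \eqref{lab} applies.
\item[(B)] If $(\mu^k_r,Y^k_r)$ concentrates on a convex set, then the starting point of this martingale approaches that set. This follows from Jensen's inequality and uniform integrability.
\end{description}

\begin{lemma}\label{l5}
Let $t<r$ and $\delta>0$. Suppose that, for every $s\in[t,r]$, $U(s,\cdot)$ is $K'$-Lipschitz on $\{z:|z-x|\le\Lambda(s-t)+\delta\}$. If the process starts at $(t,x_k)$ with $x_k\to x$, then $\sup_{t\le s\le r}|Y^k_s-U(t,x)|\to0$ in $L^2$.
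\end{lemma}
{\it Proof.} Split $[t,r]$ into steps $[s,s']$ of length $\Delta$. Since $Y^k_s$ is the conditional mean of $Y^k_{s'}$, fact (A) gives
$$\E|Y^k_{s'}-Y^k_s|^2\le\E|Y^k_{s'}-U(s',X^k_s)|^2\le(K'\Lambda\Delta)^2+o(1).$$
Sum over the steps, let $k\to\infty$ and then $\Delta\to0$. Conclude by Doob's inequality and (A). \hfill$\Box$

\begin{lemma}\label{l6}
If $G$ is a polygon, then $U=\hat U$.
\end{lemma}
{\it Proof.} Suppose that $U=\hat U$ on $[t_0,T]$, where $t_0>0$. We extend the equality to slightly earlier times. Since both fields are continuous in time with values in $L^1_{\rm loc}$, this proves the lemma.

\emph{Step 1: weak blocks.} We claim that
\begin{equation}\label{weak}
V^k(t_0,m)\to\hat V(t_0,m)\quad\text{for every $m$ in a weak block at time $t_0$.}
\end{equation}
This is clear if $t_0=T$. Otherwise let $I$ be a weak block, with position $x_*$, and let $m\in I$. The points $x_k$ with $m^k(t_0,x_k)=m$ converge to $x_*$, by monotonicity. Start the process at $(t_0,x_k)$, and take $r>t_0$ close to $t_0$. By Lemma \ref{l3}, limit laws of $X^k_r$ do not charge the shocks. By (A), $(\mu^k_r,Y^k_r)$ concentrates on
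$$F_r=\big\{(m',\hat V(r,m')):\ m'\text{ lies in a closed free edge},\ |\hat q(r,m')-x_*|\le\Lambda(r-t_0)\big\}.$$
As $r\downarrow t_0$, the set $F_r$ enters every neighbourhood of the graph of $\hat V(t_0,\cdot)$ over $I$. This graph is convex by \eqref{seg}. So (B) gives \eqref{weak}.

\emph{Step 2: away from the strong blocks.} Let $\mathcal I$ be a component of the complement of the strong blocks at time $t_0$. Let $(x^-,x^+)$ be the interval of its positions. Consider points $(t,x)$, with $t<t_0$ near $t_0$, such that
\begin{equation}\label{cone}
x^-+\Lambda(t_0-t)<x<x^+-\Lambda(t_0-t).
\end{equation}
All edges in $\mathcal I$ are free. So $\varphi(m)=m-\gamma(t)\cdot\hat V(t_0,m)$ has slope at least $j_*(t)$ on $\mathcal I$, where $j_*$ is continuous and positive for $t<t_0$.

Start two solutions at time $t$ from points $x<x'$ satisfying \eqref{cone}. Their labels at time $t_0$ satisfy $\mu\le\mu'$, and lie in $\mathcal I$ with probability tending to one. The martingale property gives $x=\E[\mu-\gamma(t)\cdot V^k(t_0,\mu)]$, and likewise for $x'$. By \eqref{weak},
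$$x'-x=\E[\varphi(\mu')-\varphi(\mu)]+o(1)\ge j_*(t)\big(m^k(t,x')-m^k(t,x)\big)+o(1).$$
By \eqref{lab}, $U(t,\cdot)$ is $K/j_*(t)$-Lipschitz on the interval \eqref{cone}.

Lemma \ref{l5} now applies on $[t,r]$ for every $r<t_0$. Put $y=U(t,x)$ and $m=x+\gamma(t)\cdot y$. Since the drift is bounded, $X^k_{t_0}$ converges in probability to $m-\gamma(t_0)\cdot y$. This is the position of a weak block $I\subset\mathcal I$. By \eqref{weak}, \eqref{seg} and (B), we have $m\in I$ and $y=\hat V(t_0,m)$. Thus $x=\varphi(m)$. As $\varphi$ is injective on $\mathcal I$, it follows that $U(t,x)=\hat U(t,x)$.

\emph{Step 3: near a strong block.} Let $\chi_0$ be its position and $w_0>0$ its strength. Choose $\delta>0$ so that, for $0<\pm(x-\chi_0)<2\delta$, we have $U(t_0,x)=U^\pm(t_0,x)$ and $|v(t_0,x)-v(t_0,\chi_0\pm)|<w_0/8$. Let $t<t_0$ satisfy $\Lambda(t_0-t)<\delta/2$ and $C_1(t_0-t)<w_0/8$.

Consider calibrated paths on $[t,t_0]$ which start within $\delta$ of $\chi_0$. By Lemma \ref{l3}(c), such a path has speed at most $\Lambda$, and it ends strictly to the left or strictly to the right of $\chi_0$. Its velocity stays within $w_0/4$ of $v(t_0,\chi_0-)$ or $v(t_0,\chi_0+)$ respectively. Paths of opposite types cannot meet at a time in $(t,t_0)$, because their concatenation would be calibrated and have a corner. So there is a point $\chi(t)$, with $|\chi(t)-\chi_0|\le\Lambda(t_0-t)$, such that all paths starting left of $\chi(t)$ end on the left, and all paths starting right of it end on the right.

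Let $x>\chi(t)$. By Lemma \ref{l3}(a) and (A), $(\mu^k_{t_0},Y^k_{t_0})$ concentrates on the line through the right neighbouring edge. By (B), $U(t,x)=U^+(t,x)$. Likewise $U(t,x)=U^-(t,x)$ for $x<\chi(t)$.

Write $v^\pm=c\cdot U^\pm$. These functions solve the balance law of Lemma \ref{l3} classically, with $U^\pm$ in place of $U$. Hence
$$\int_{\chi_0-\delta}^{\chi(t)}(v^--v^+)\,dx=\int_{\chi_0-\delta}^{\chi_0+\delta}(v-v^+)\,dx$$
is Lipschitz in $t$. After decreasing $\delta$ and $t_0-t$, the difference $v^+-v^-$ is bounded away from zero here, so $\chi$ is Lipschitz. The Rankine--Hugoniot condition for $v$ is exactly \eqref{rh}. This linear equation has a unique solution with $\chi(t_0)=\chi_0$, so $U=\hat U$ near the shock.

Steps 2 and 3 cover all $x$ for $t$ close to $t_0$. \hfill$\Box$

\medskip
\emph{Proof of Theorem} \ref{t3}. (i) Lemmas \ref{l2} and \ref{l6} give $U\to\hat U$, and (A) gives $Y_0\to\hat U(0,x)$. It remains to note that $\E Y_t=Y_0$ and $\E X_t=x+Y_0\cdot\int_0^tc$.

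(ii) Let $\tau<\tau'$ be consecutive points of the finite set formed by $0$, $T$ and the event times. Suppose that at a time $t\in(\tau,\tau')$ the label $m$ lies in no shock. By \eqref{ends}, the label intervals of the shocks shrink as time increases. So $m$ lies in no shock on $[t,\tau')$, and it lies in a weak block at time $\tau'$. Apply Lemma \ref{l5} on successive short intervals along the curve $\hat q(\cdot,m)$. If $\mu^k_t\to m$, we find that $(\mu^k,Y^k)$ converges to the constant $(m,\hat V(t,m))$, uniformly on compact subsets of $[t,\tau')$. Also $X^k_{\tau'}\to\hat q(\tau',m)$.

Suppose $\tau'<T$, and let $I=[m^-,m^+]$ be the block of $m$ at time $\tau'$. Take $r>\tau'$ close to $\tau'$. As in Step 1 of Lemma \ref{l6}, any limit law of $\mu^k_r$ is carried by labels in no shock, at positions within $\Lambda(r-\tau')$ of $\hat q(\tau',m)$. Its mean is $m$. Either $I$ is a point, or it is the limit of one shock. In both cases these labels approach $\{m^-,m^+\}$ as $r\downarrow\tau'$. By the previous paragraph and the Markov property, the label stays constant in the limit from $r$ until the next event. Letting $r\downarrow\tau'$, its limit law is therefore the unique law on $\{m^-,m^+\}$ with mean $m$. By \eqref{ends}, these two labels lie in no shock until the next event.

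The same argument applies at time $0$, where the block is a point. Induction over the events, with the Markov property and the boundedness of $Y^k$, proves (ii).

(iii) Repeat the category argument of Theorem \ref{t2} on the compact metric space $\mathcal G_K$, with $\Phi=U(0,\cdot)\in L^1(e^{-|x|}dx)$. Lemma \ref{l6} allows $G_k\to G$, so every piecewise affine pair belongs to every $\mathcal O_\varepsilon$. These pairs are dense. On $\bigcap_l\mathcal O_{1/l}$, the field $U(0,\cdot)$ converges in $L^1_{\rm loc}$ to a function of locally bounded variation. By (A) it converges at all but countably many points, and we conclude as in (i). \hfill$\Box$

\section{Conclusion}

When the state-average enters the BSDE of the major player nonlinearly, equilibrium selection becomes a vanishing viscosity problem for a non-conservative system. We have proved convergence in law for generic continuous major--minor coefficients. For constant coefficients and piecewise affine terminal couplings we have identified the limit field, and also the limit law when the openings are simple.

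Several questions remain. The generic set in Theorem \ref{t2} need not contain the constant coefficients, and we do not know whether the limit exists for all smooth data. We have not determined the limit law at openings which are not simple. Our equilibria are in general only $O(N^{-2})$-Nash, and we do not claim that exact Nash equilibria have the same limit. A vector state-average, or the quadratic major cost of \cite{HWW}, adds forward variables and is left for future study.

\end{document}
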